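\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Price of Depth in Well-Specified Sequential Quantile Learning:\\
Conditional Coverage and Serial Inventory Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under recursive selection, each stage of a decision learns a context-dependent quantile among the cases that passed the earlier stages. We determine how the difficulty of this problem grows with depth. The model is that the $j$-th quantile function belongs to a known class with at most $2^{d_j}$ elements; no density or margin condition is imposed. For stagewise failure targets $\varepsilon_j$ summing to at most $1/3$, the minimax error in context-conditional prefix coverage from $N$ cases is of order $\sum_{j\le k}\min\{\varepsilon_j,\sqrt{\varepsilon_jd_j/N}\}$, in the worst case over classes. Thus errors must add across stages, but need not compound. In contrast, linear quantile regression on survivors can amplify an initial error exponentially. We then study an $n$-echelon Clark--Scarf system with conditionally independent demand windows, normalized costs, stock levels in $[0,1]$, and $d_j=d\le N$. Its worst-case minimax excess cost is of order $\min\{\sqrt{nd/N},(d/N)^{1/3}\}$. A near-optimal contextual policy can therefore be learned from a number of cycles that does not depend on the number of echelons. The cost lower bound uses discrete windows that are not identically distributed. Both upper bounds extend, with logarithmic losses, to classes of finite pseudo-dimension.
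\end{abstract}

\section{Introduction}

Many decisions impose several nested requirements on one case. In a serial supply chain, the optimal stock at an echelon is a quantile of cumulative demand, taken over the scenarios that the downstream stocks already cover. \citet{yang} turn this structure into a learning problem: fit one context-dependent quantile per stage, each among the survivors of the stages before it. They show that fresh calibration folds give valid coverage for every prefix, on average over contexts.

Validity on average does not say whether the decision suits the observed context, or whether it is cheap. For these questions the recursion is an obstacle. An error at one stage changes the population at the next, so a correctly specified model becomes misspecified once the earlier stages are estimated. The cost analysis of \citet{yang} handles this through margin conditions and sensitivity matrices, and the resulting bounds can grow geometrically with depth.

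We ask how much data depth really costs when each target quantile lies in a known class. Our answer has four parts.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item \emph{The minimax rate for conditional coverage.}
For finite classes, a median procedure has conditional prefix error at most a constant times the sum of the single-stage rates. If the final coverage target is at least $2/3$, no procedure does better in the worst case, at any sample size or prefix (Theorem~\ref{thm:coverage}). A second procedure treats classes of finite pseudo-dimension and, for atomless outcomes, keeps finite-sample marginal validity (Theorem~\ref{thm:vc}).

\item \emph{Exponential amplification by stagewise regression.}
There is a well-specified model with one covariate in which exact quantile regression on survivors doubles an initial error at each stage, until it reaches the order of a stage's failure target (Proposition~\ref{prop:amp}). By (i), this compounding is avoidable.

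\item \emph{A depth-free minimax rate for contextual inventory.}
For conditionally independent demand windows, finite classes and bounded stock levels, the worst-case excess cost grows as the square root of depth and then stops growing, at the level $(d/N)^{1/3}$ (Theorem~\ref{thm:cost}). The upper bound comes from discarding most echelons at random, before seeing any data.

\item \emph{The role of sequential targets.}
The depth-free rate fails if the classes are only known to contain some optimal policy (Theorem~\ref{thm:cost}(iv)). Modeling the sequential quantiles themselves is what makes deep systems learnable in this setting.
\end{enumerate}

\section{Problem Setup}

A case is $Z=(X,Y_1,\ldots,Y_K)$, with context $X$ and real outcomes that may be arbitrarily dependent. The data $Z_1,\ldots,Z_N$ and a test case are i.i.d.\ from $P$, and $P_N$ is the empirical law. A \emph{rule} $f=(f_1,\ldots,f_K)$ consists of threshold functions of the context, possibly infinite. Its first failure and prefix events are
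\[
 \tau_f=\min\{j:Y_j>f_j(X)\},\qquad E_k(f)=\{\tau_f>k\},
\]
with $\min\emptyset=\infty$. Fix targets $1=a_0>a_1>\cdots>a_K>0$, and put $\varepsilon_j=a_{j-1}-a_j$ and $\beta_j=a_j/a_{j-1}$. We measure a rule by its conditional coverage error
\[
 \Err_k(f)=\E\bigl|P(E_k(f)\mid X)-a_k\bigr|.
\]
For a learned rule, the data and any algorithmic randomness are held fixed inside $\Err_k$.

The learner knows classes $\F_1,\ldots,\F_K$ of real functions, with product $\F$. Their complexities are bounded by integers $d_j\ge1$. The misspecification of $g\in\F$ is
\[
 b(g)=\sum_{j=1}^K\E\bigl|P(\tau_g=j\mid X)-\varepsilon_j\bigr|.
\]
We call $P$ \emph{well specified} if $b(q)=0$ for some $q\in\F$. Then $q_j(x)$ is a $\beta_j$-quantile of $Y_j$ given $X=x$ and $E_{j-1}(q)$. Nothing is assumed about quantiles among the survivors of any other rule. The rate of interest is
\[
 R_k=\sum_{j\le k}r_j,\qquad
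 r_j=\min\Bigl\{\varepsilon_j,\sqrt{\varepsilon_jd_j/N}\Bigr\}.
\]
Throughout, $C$ denotes a universal constant. Spaces are standard Borel, and infinite classes satisfy the usual measurability conditions of empirical process theory.

\section{Method}
\label{sec:method}

\paragraph{Median calibration for finite classes.}
Let $\eta_j=\sqrt{d_j/(N\varepsilon_j)}$. A stage with $\eta_j>1/2$ is \emph{inactive} and always uses the threshold $+\infty$. Each other stage keeps probability weights $w_j$ on $\F_j\cup\{+\infty\}$, initially uniform. For $t=1,\ldots,N$, the active stages do the following.
\begin{enumerate}
\item Let $f_j^t(x)$ be the smallest $w_j$-weighted median of the values $g(x)$.
\item Put $\sigma_j^t(g)=\sgn(f_j^t(X_t)-g(X_t))$ when these two values differ. Give all tied candidates the common value of $\sigma_j^t$ that makes $\sum_gw_j(g)\sigma_j^t(g)=0$.
\item Compute $\xi_j^t=\varepsilon_j-\one\{\tau_{f^t}(Z_t)=j\}$ and multiply $w_j(g)$ by $1+\eta_j\sigma_j^t(g)\xi_j^t$.
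\end{enumerate}
The output $\hat f$ is drawn uniformly from $f^1,\ldots,f^N$. All stages use all cases, and only the first failing stage of a case needs to be observed. The work per case is nearly linear in $\sum_j|\F_j|$.

\paragraph{Sign matching for infinite classes.}
With $\sgn0=0$, choose $\check f\in\F$ to minimize, within $1/N$,
\[
 \Delta(f)=\sum_{j=1}^K\sup_{g\in\F_j}
 P_N\bigl[\sgn(f_j-g)\,(\varepsilon_j-\one\{\tau_f=j\})\bigr].
\]
Then correct $\check f$ on a second sample of size $N$, shared by all stages. Write $V_{ik}=Y_{ik}-\check f_k(X_i)$, $\nu_k=\lceil(N+1)a_k\rceil$ and $I_0=\{1,\ldots,N\}$. At stage $k$, let $o_k$ be the $\nu_k$-th smallest element of $\{V_{ik}:i\in I_{k-1}\}\cup\{+\infty\}$, and set
\begin{equation}
 \tilde f_k=\check f_k+\max\{0,o_k\},\qquad
 I_k=\{i\in I_{k-1}:V_{ik}\le0\text{ or }V_{ik}<o_k\}.
 \label{eq:correct}
\end{equation}
This is a version of cumulative-rank reuse \citep{li,yang} that never lowers a threshold.

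\section{Theory}

\subsection{Conditional Coverage}

\begin{lemma}[Comparison of first failures]
\label{lem:compare}
Fix rules $f,g$ and a case $Z$. Let $\sigma_j=\sgn(f_j(X)-g_j(X))$ where the thresholds differ, and let $\sigma_j\in[-1,1]$ be arbitrary elsewhere. For every $k$,
\[
 \one\{E_k(f)\triangle E_k(g)\}
 \le\sum_{j\le k}\sigma_j\bigl(\one\{\tau_g=j\}-\one\{\tau_f=j\}\bigr).
\]
\end{lemma}

A case that one rule passes by mistake disturbs at most one later stage, the stage at which it fails. The lemma charges that disturbance to the original mistake. Individual terms on the right can be negative, so the stages have to be analyzed together.

\begin{theorem}[Minimax conditional coverage]
\label{thm:coverage}
Fix $N$, $K$, the targets and $d_1,\ldots,d_K$.
\begin{itemize}
\item[(i)] If $|\F_j|\le2^{d_j}$ for all $j$, then for every $P$ and $k$, median calibration satisfies
\[
 \E\Err_k(\hat f)\le7R_k+2\min_{g\in\F}b(g).
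\]
\item[(ii)] Suppose $a_K\ge2/3$. There are classes with $|\F_j|=2^{d_j}$ such that, for every $k$ and every possibly randomized procedure returning a rule $\hat f$,
\[
 \sup_{P\text{ well specified}}\E\Err_k(\hat f)\ge R_k/48.
\]
This holds even if each $Y_j$ has conditional density at most one given $X$.
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. With $\varepsilon_j=\varepsilon/K$ and $d_j=d$, the final-prefix rate is $\min\{\varepsilon,\sqrt{\varepsilon Kd/N}\}$. One might expect errors from different stages to cancel, as they do for marginal coverage. Part~(ii) rules this out. When $d=1$, the true thresholds in its proof do not even depend on the context.

\begin{remark}[Dependence and drift]
The proof of (i) also applies to an arbitrary stream. Suppose that some $q\in\F$ satisfies $\Pbb(\tau_q(Z_t)=j\mid Z_1,\ldots,Z_{t-1},X_t)=\varepsilon_j$ for all $t,j$. Then
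\[
 \frac1N\sum_{t=1}^N\E\bigl|\Pbb(Z_t\in E_k(f^t)\mid Z_1,\ldots,Z_{t-1},X_t)-a_k\bigr|\le7R_k.
\]
\end{remark}

\begin{theorem}[Infinite classes and marginal validity]
\label{thm:vc}
Let $\F_j$ have pseudo-dimension at most $d_j$, and put $d_+=\sum_jd_j$. Suppose each $Y_j$ is atomless given $X$. For every $k$, the rule \eqref{eq:correct} satisfies $\Pbb(E_k(\tilde f))\ge a_k$, with probability taken over both samples and the test case. Moreover,
\[
 \E\Err_k(\tilde f)\le C\Bigl[\inf_{g\in\F}b(g)
 +\sum_{j=1}^K\sqrt{\frac{\varepsilon_jd_j}{N}}+\frac{d_+\log(2N)}N\Bigr].
\]
\end{theorem}

The proof is in Appendix~\ref{app:vc}. The theorem covers linear models with $d_j$ features. If $P$ is well specified and $N\varepsilon_j\ge d_j\log^2(2N)$ for all $j$, the bound is $O(R_K)$.

\subsection{Stagewise Regression}

A natural alternative is to fit stage $k$ by minimizing the $\beta_k$-pinball loss among the survivors of the fitted earlier stages. It can be unstable even with unlimited data after the first stage.

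\begin{proposition}[Exponential amplification]
\label{prop:amp}
Let $K\ge4$ and $\varepsilon_j=1/(3K)$. There is a law with $X\in\{\pm1,\pm3\}$ and atomless outcomes for which $b(0)=0$ and the following holds. Let $f_1$ be any constant. For $k\ge2$, let $f_k$ minimize the population $\beta_k$-pinball loss on $E_{k-1}(f)$ over affine functions of $x$. Then
\[
 \max_k\Err_k(f)\ge\min\Bigl\{2^{K-4}\Err_1(f),\ \frac1{192K}\Bigr\}.
\]
If $f_1$ is a fixed-rank order statistic of $N\le2^K$ independent copies of $Y_1$, then $\max_k\Err_k(f)\ge1/(192K)$ with probability at least $1/2$.
\end{proposition}

The proof is in Appendix~\ref{app:amp}. Each regression has an intercept, so a population conformal shift at level $\beta_k$ leaves it unchanged. On the same law, Theorem~\ref{thm:vc} with affine classes and $N=2^K$ gives an exponentially small error.

\section{Inventory Application}

Consider a serial system with $n$ echelons, numbered from the customer, echelon holding costs $h_i>0$ and backlog penalty $p>0$. Write $H_i=\sum_{j\ge i}h_j$ and normalize $p+H_1=1$. Given $X=x$, the lead-time window demands $D_1,\ldots,D_n$ are independent and nonnegative, with finite means. Their laws are otherwise arbitrary. One planning cycle is a case with $K=n$ and $Y_k=C_k:=D_1+\cdots+D_k$.

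For echelon stock levels $s\in(-\infty,\infty]^n$ with $s_n<\infty$, put
\[
 M_i(s)=\max_{j\ge i}(C_j-s_j)\quad(1\le i\le n),\qquad
 M_0=\max\{0,M_1\},\qquad M_\infty=0.
\]
Up to a pipeline charge that does not depend on $s$, the Clark--Scarf cost at context $x$ is
\begin{equation}
 G^x(s)=\E[\ell(s)\mid X=x],\qquad
 \ell=M_0-\sum_{i=1}^nh_iM_i=pM_0+\sum_{i=1}^nH_i(M_{i-1}-M_i);
 \label{eq:cost}
\end{equation}
see \citet{vanhoutum} and \citet[Section~5.1]{yang}. The last expression is backlog cost plus on-hand holding cost, and each of its terms is nonnegative. We set $G^x(s)=\infty$ when $s_n=\infty$.

\subsection{Targets}

Take $\varepsilon_i=h_i$, so that $a_n=p$. Fix $x$. A \emph{sequential quantile vector} is a stock vector $s^*$ for which some stopping time $\tau^*$ of $(D_1,\ldots,D_n)$, possibly randomized, satisfies
\begin{equation}
 \Pbb(\tau^*=i)=h_i,\qquad C_j\le s_j^*\ \text{ for }j<\tau^*,\qquad
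 C_{\tau^*}\ge s^*_{\tau^*}\ \text{ if }\tau^*<\infty.
 \label{eq:target}
\end{equation}
One always exists: at stage $i$, stop the mass $h_i$ of survivors with the largest $C_i$, breaking ties at random. Its entries are nonnegative. For continuous demand, these are the targets of \citet{yang}.

\begin{lemma}[Excess-cost identity]
\label{lem:identity}
For every stock vector $s$ with $s_n<\infty$,
\[
 \Reg^x(s):=G^x(s)-G^x(s^*)=\E[M_0(s)-M_{\tau^*}(s)\mid X=x]\ge0.
\]
This remains true if some of $h_1,\ldots,h_n,p$ are zero.
\end{lemma}

Optimality of $s^*$ is classical \citep{clark,vanhoutum}; we need the exact form of the gap. The lemma also shows that every policy is optimal for the costs given by its own first-failure probabilities. This converts conditional coverage into cost.

\begin{proposition}[Coverage controls relative cost]
\label{prop:relative}
For every policy $s(\cdot)$ with levels in $(-\infty,\infty]$, reading the ratio $0/0$ as one,
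\[
 \E\Bigl[1-\frac{G^X(s^*(X))}{G^X(s(X))}\Bigr]
 \le\frac{2\Err_n(s)}p+2\sum_{i=1}^n\frac{\Err_{i-1}(s)+\Err_n(s)}{H_i}.
\]
\end{proposition}

Both proofs are in Appendix~\ref{app:identity}. Combined with Theorem~\ref{thm:vc}, the proposition gives a policy that meets every marginal service target and has a cost bound with no margin or sensitivity constants. That bound still grows with $n$. If cost is the only objective, the growth can be stopped.

\subsection{Policies}

For $S\subseteq\{1,\ldots,n\}$ containing $n$, define the \emph{thinned} vector
\[
 s^S_i=\min\{s_j:j\in S,\ j\ge i\}.
\]
It is nondecreasing in $i$ and uses only the levels indexed by $S$.

\begin{lemma}[Random thinning]
\label{lem:thin}
Let $m\ge1$. Let $S$ contain $n$, and each $j<n$ independently with probability $\min\{1,mh_j\}$. Then $\E|S|\le m+1$, and for every context and every sequential quantile vector,
\[
 \E_S\Reg^x\bigl((s^*)^S\bigr)\le s_n^*/m.
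\]
\end{lemma}

The law of $S$ does not involve demand, so one draw serves all contexts. No monotonicity of $s^*$ is required.

Given $N\ge d$, put $m=(N/d)^{1/3}$. Use $S=\{1,\ldots,n\}$ if $n\le m$, and otherwise draw $S$ as in Lemma~\ref{lem:thin}. Let $\Pi=\{f^S:f\in\F\}$. With $0/0=0$, define
\begin{equation}
 \psi(f,g)=\frac{\ell(f(X))-\ell(g(X))}{f_n(X)+g_n(X)},\qquad
 \hat s\in\arg\min_{f\in\Pi}\max_{g\in\Pi}P_N\psi(f,g).
 \label{eq:policy}
\end{equation}

\begin{theorem}[Minimax inventory cost]
\label{thm:cost}
Let $N\ge d\ge1$ be integers and put
\[
 \Phi=\min\Bigl\{\sqrt{nd/N},\ (d/N)^{1/3}\Bigr\}.
\]
Let the classes consist of nonnegative functions. Call $P$ \emph{admissible} if, for some $s^*\in\F$, $s^*(x)$ is a sequential quantile vector at almost every $x$. Expectations below include the data, $S$, and a new context.
\begin{itemize}
\item[(i)] If $|\F_j|\le2^d$ for all $j$ and $P$ is admissible, then \eqref{eq:policy} satisfies
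\[
 \E\Bigl[\frac{\Reg^X(\hat s(X))}{\hat s_n(X)+s_n^*(X)}\Bigr]\le7\Phi.
\]
If the classes take values in $[0,1]$, the expected excess cost is thus at most $14\Phi$.
\item[(ii)] If the classes take values in $[0,1]$ and have pseudo-dimension at most $d$, and $P$ is admissible, then minimizing $P_N\ell$ over $\Pi$ within $1/N$ gives expected excess cost at most $C\Phi\sqrt{\log(2N)}$.
\item[(iii)] Let $n\ge2$, $p=1/2$ and $h_i=1/(2n)$. There are $[0,1]$-valued classes with $|\F_j|\le2^d$ for which every procedure has expected excess cost at least $\Phi/512$ on some admissible $P$ with $C_n\le1$.
\item[(iv)] In (iii), replace admissibility by the requirement that $\F$ contain some optimal policy. The lower bound then holds with $\min\{1,\sqrt{nd/N}\}/768$ in place of $\Phi/512$.
\end{itemize}
\end{theorem}

The proofs are in Appendices~\ref{app:costupper} and~\ref{app:costlower}. For bounded finite classes and small $\delta$, the worst-case number of cycles needed for excess cost $\delta$ is therefore of order
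\[
 \frac d{\delta^2}\min\Bigl\{n,\frac1\delta\Bigr\}.
\]
The model has $nd$ unknown bits, and $N$ may be far smaller than that. Part~(iv) differs from (iii) because an optimal policy can put uninformative values at echelons whose levels do not bind. Sequential quantiles are informative at those echelons too.

\begin{remark}[Relative cost with unbounded demand]
\label{rem:total}
In the model of \citet{yang}, per-period demands are conditionally i.i.d.\ with mean $\mu(x)$, lead times are $L_i\ge1$, and $\E[C_n\mid x]=(1+\sum_iL_i)\mu(x)$. Their total cost is $T^x=G^x+\mu(x)\sum_ih_i\sum_{j<i}L_j$. For $n\ge2$ let $\Lambda=(1+\sum_{i\le n}L_i)/\sum_{i<n}L_i$, which is at most $3$ for equal lead times. By \eqref{eq:cost}, $G^x(s)\ge h_n(s_n-\E[C_n\mid x])$, so $h_ns_n\le\Lambda T^x(s)$. Hence $\hat s_n+s_n^*\le2\Lambda T^x(\hat s)/h_n$. Under the assumptions of part~(i),
\[
 \E\bigl[1-T^X(s^*(X))/T^X(\hat s(X))\bigr]\le14\Lambda\Phi/h_n.
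\]
This is uniform in depth when $\Lambda$ and $1/h_n$ stay bounded.
\end{remark}

\section{Related Work}

Nontrivial conditional coverage is impossible without assumptions \citep{barber}. One response is to require coverage under a class of reweightings \citep{gibbs}, for which single-stage rates of order $\sqrt{d/N}$ are known \citep{areces,duchi}. Another is to control conditional coverage through quantile estimation under regularity conditions \citep{plassier}; \citet{he} study conditional coverage in multi-step forecasting. For nested requirements, \citet{li} and \citet{yang} prove finite-sample marginal guarantees, with localized and groupwise variants. Peeling arguments of this kind go back to \citet{tukey}. Our contribution is the dependence on depth when each stage's population is defined by earlier learned functions.

Our coverage procedures use familiar components. Weighted medians with multiplicative updates come from probabilistic bisection \citep{horstein} and robust contextual search \citep{paesleme}, and the potential calculation follows \citet{cesa}. Sign matching adapts regression depth \citep{rousseeuw} and minimum-distance estimation \citep{yatracos}. Lemma~\ref{lem:compare} is what lets these components run at all stages at once. It is a pathwise relative of the $L^1$ contraction principle of \citet{crandall} and of the substitutes argument of \citet{berry}.

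Sampling-based inventory guarantees were developed by \citet{levi}. For serial systems without context, \citet{zhang} give sample bounds that are polynomial in the number of echelons. For a single location without context, \citet{xie} obtain horizon-free uniform convergence, and \citet{qin} study information limits. Feature-based guarantees for one newsvendor appear in \citet{ban} and \citet{cao}. The closest contextual serial result is the cost theorem of \citet{yang}. It gives faster rates at fixed depth when margins hold and the learner's error is nearly constant in the context. Theorem~\ref{thm:cost} needs neither condition and is uniform in depth. By part~(iv), it cannot follow from depth-free uniform convergence over $\F$. The stopping problem behind Lemma~\ref{lem:identity} is of the distribution-constrained type studied by \citet{beiglboeck}, and the pairwise criterion \eqref{eq:policy} is modeled on \citet{baraud}. \citet{gallego} observed numerically that a few stocking points often suffice. Lemma~\ref{lem:thin} proves such a guarantee for points chosen without reference to demand.

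\section{Conclusion}

For well-specified finite classes, depth has two different prices. Conditional coverage pays the sum of the single-stage errors. Serial inventory cost pays for at most about $(N/d)^{1/3}$ echelons, however many the system has. Exponential propagation can occur in stagewise regression, but the statistical problem does not force it.

Several limits remain. We give no polynomial-time implementation for linear classes of growing dimension, and the thinned policy carries no service guarantee. The coverage lower bound uses general outcomes rather than cumulative demands. The cost lower bound uses discrete windows with different laws. The cost upper bound applies to conditionally i.i.d.\ per-period demand, but we do not know whether the exponent $1/3$ is sharp in that smaller model.

\begin{thebibliography}{99}\small
\bibitem[Areces et~al.(2024)]{areces} Areces, F., Cheng, C., Duchi, J., and Kuditipudi, R. (2024). Two fundamental limits for uncertainty quantification in predictive inference. \emph{COLT}.
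\bibitem[Ban and Rudin(2019)]{ban} Ban, G.-Y. and Rudin, C. (2019). The big data newsvendor. \emph{Operations Research}, 67:90--108.
\bibitem[Baraud et~al.(2017)]{baraud} Baraud, Y., Birg\'e, L., and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae}, 207.
\bibitem[Barber et~al.(2021)]{barber} Barber, R.~F., Cand\`es, E.~J., Ramdas, A., and Tibshirani, R.~J. (2021). The limits of distribution-free conditional predictive inference. \emph{Information and Inference}, 10:455--482.
\bibitem[Beiglb\"ock et~al.(2018)]{beiglboeck} Beiglb\"ock, M., Eder, M., Elgert, C., and Schmock, U. (2018). Geometry of distribution-constrained optimal stopping problems. \emph{Probability Theory and Related Fields}, 172.
\bibitem[Berry et~al.(2013)]{berry} Berry, S., Gandhi, A., and Haile, P. (2013). Connected substitutes and invertibility of demand. \emph{Econometrica}, 81.
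\bibitem[Boucheron et~al.(2005)]{bbl} Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9.
\bibitem[Cao(2024)]{cao} Cao, J. (2024). A conformal approach to feature-based newsvendor under model misspecification. arXiv:2412.13159.
\bibitem[Cesa-Bianchi et~al.(2007)]{cesa} Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66.
\bibitem[Clark and Scarf(1960)]{clark} Clark, A.~J. and Scarf, H. (1960). Optimal policies for a multi-echelon inventory problem. \emph{Management Science}, 6:475--490.
\bibitem[Crandall and Tartar(1980)]{crandall} Crandall, M.~G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the AMS}, 78.
\bibitem[Duchi(2025)]{duchi} Duchi, J.~C. (2025). A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220.
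\bibitem[Gallego and Zipkin(1999)]{gallego} Gallego, G. and Zipkin, P. (1999). Stock positioning and performance estimation in serial production-transportation systems. \emph{Manufacturing \& Service Operations Management}, 1.
\bibitem[Gibbs et~al.(2025)]{gibbs} Gibbs, I., Cherian, J.~J., and Cand\`es, E.~J. (2025). Conformal prediction with conditional guarantees. \emph{JRSS B}, 87:1100--1126.
\bibitem[He and Yang(2026)]{he} He, S. and Yang, Y. (2026). Conformal prediction for multi-step forecasting: Conditional coverage and sharp score calibration rates. arXiv:2611.12004.
\bibitem[Horstein(1963)]{horstein} Horstein, M. (1963). Sequential transmission using noiseless feedback. \emph{IEEE Transactions on Information Theory}, 9.
\bibitem[Levi et~al.(2007)]{levi} Levi, R., Roundy, R.~O., and Shmoys, D.~B. (2007). Provably near-optimal sampling-based policies for stochastic inventory control models. \emph{Mathematics of Operations Research}, 32:821--839.
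\bibitem[Li et~al.(2026)]{li} Li, W., Qiao, N., Guo, X., and Sun, W. (2026). COINS: Any-stage-valid and utility-oriented sequential conformal prediction. arXiv:2609.07112.
\bibitem[Paes Leme et~al.(2022)]{paesleme} Paes Leme, R., Podimata, C., and Schneider, J. (2022). Corruption-robust contextual search through density updates. \emph{COLT}. arXiv:2206.07528.
\bibitem[Plassier et~al.(2025)]{plassier} Plassier, V., Fishkov, A., Dheur, V., Guizani, M., Ben Taieb, S., Panov, M., and Moulines, E. (2025). Rectifying conformity scores for better conditional coverage. arXiv:2502.16336.
\bibitem[Qin et~al.(2026)]{qin} Qin, H., Simchi-Levi, D., and Zhu, R. (2026). Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.
\bibitem[Rousseeuw and Hubert(1999)]{rousseeuw} Rousseeuw, P.~J. and Hubert, M. (1999). Regression depth. \emph{JASA}, 94.
\bibitem[Tukey(1947)]{tukey} Tukey, J.~W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions. \emph{Annals of Mathematical Statistics}, 18.
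\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[van Houtum(2006)]{vanhoutum} van Houtum, G.-J. (2006). Multiechelon production/inventory systems: Optimal policies, heuristics, and algorithms. \emph{Tutorials in Operations Research}, 163--199.
\bibitem[Xie et~al.(2024)]{xie} Xie, Y., Ma, W., and Xin, L. (2024). VC theory for inventory policies. arXiv:2404.11509.
\bibitem[Yang et~al.(2026)]{yang} Yang, Y., Liu, Z., Wang, T., and Li, D. (2026). Sequential conformal calibration under recursive selection. arXiv:2610.12937.
\bibitem[Yatracos(1985)]{yatracos} Yatracos, Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13.
\bibitem[Zhang et~al.(2025)]{zhang} Zhang, K., Gao, X., Wang, Z., and Zhou, S.~X. (2025). Sampling-based approximation for series inventory systems. \emph{Management Science}, 71:8200--8217.
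\end{thebibliography}

\appendix

\section{Coverage Proofs}

We use repeatedly that, by the triangle inequality conditional on $X$,
\begin{equation}
 \Err_k(f)\le P(E_k(f)\triangle E_k(g))+b(g).
 \label{eq:triangle}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:compare}}

Redefine $\sigma_j=0$ for $j>k$, including $j=\infty$. The right side is then $\sigma_{\tau_g}-\sigma_{\tau_f}$. If the two failure times agree, or both exceed $k$, both sides vanish.

Suppose $i=\tau_g<\tau_f$ and $i\le k$. Then $g_i(X)<Y_i\le f_i(X)$, so $\sigma_i=1$. The right side is $1-\sigma_{\tau_f}\ge0$. It equals one if $\tau_f>k$, which is the only case in which the left side is one. If instead $i=\tau_f<\tau_g$ and $i\le k$, then $\sigma_i=-1$, and the same reasoning applies to $1+\sigma_{\tau_g}$. \qed

\subsection{Proof of Theorem~\ref{thm:coverage}(i)}
\label{app:upper}

We prove a deterministic bound at each stage and then add the bounds using Lemma~\ref{lem:compare}.

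\paragraph{One stage.}
Fix an active stage and drop its index. Let $w_<,w_=,w_>$ be the weights below, at and above the median. The tied sign is $(w_>-w_<)/w_=$, and it lies in $[-1,1]$ because $w_<,w_>\le1/2$. The update therefore keeps the weights positive and preserves their sum. For each candidate $g$,
\[
 \sum_t\log\bigl(1+\eta\sigma^t(g)\xi^t\bigr)\le\log(2^d+1)\le1.1d.
\]
Let $\Theta=\max\{0,\max_g\sum_t\sigma^t(g)\xi^t\}$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
 \Theta\le1.1d/\eta+\eta\sum_t(\xi^t)^2.
\]
The candidate $g=+\infty$ satisfies $\sigma^t(g)\xi^t\ge-\xi^t$. Indeed, either its sign is $-1$, or the threshold is infinite and $\xi^t=\varepsilon>0$. Thus $-\sum_t\xi^t\le\Theta$, and
\[
 \sum_t(\xi^t)^2\le\sum_t|\xi^t|=2\sum_t(\xi^t)^+-\sum_t\xi^t\le2N\varepsilon+\Theta.
\]
Using $\eta\le1/2$ gives $\Theta\le6.2\sqrt{N\varepsilon d}$. At an active stage $\sqrt{N\varepsilon_jd_j}=Nr_j$, so
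\begin{equation}
 \sum_t\sigma_j^t(g)\xi_j^t\le7Nr_j\qquad\text{for all }g\in\F_j.
 \label{eq:stage}
\end{equation}
At an inactive stage, $\sigma_j^t=1$ and $\xi_j^t=\varepsilon_j\le2r_j$, so \eqref{eq:stage} holds there too.

\paragraph{All stages.}
Fix $g\in\F$. Lemma~\ref{lem:compare} gives
\[
 \one\{Z_t\in E_k(f^t)\triangle E_k(g)\}
 \le\sum_{j\le k}\sigma_j^t(g_j)\xi_j^t
 +\sum_{j\le k}\sigma_j^t(g_j)\bigl(\one\{\tau_g(Z_t)=j\}-\varepsilon_j\bigr).
\]
The signs depend only on the earlier cases and $X_t$. Hence the last sum has expectation at most $b(g)$. Average over $t$, and use \eqref{eq:stage} and the independence of $Z_t$ from $f^t$. This gives $\E P(E_k(\hat f)\triangle E_k(g))\le7R_k+b(g)$. Now apply \eqref{eq:triangle}. \qed

\subsection{Proof of Theorem~\ref{thm:coverage}(ii)}
\label{app:lower}

We give each context a hidden type, chosen so that errors at different stages cannot cancel for both types.

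\paragraph{The laws.}
Let $X$ be uniform on $[0,1]$. Let $\F_j$ consist of the $\{0,1\}$-valued functions that are constant on each of $d_j$ equal intervals. Put $\gamma_j=r_j/4$, so that $\sum_j\gamma_j\le1/12$. Fix $q\in\F$ and a type function $T:[0,1]\to\{0,1\}$. Given $X=x$, draw one label as follows, with $q_j$ and $T$ evaluated at $x$:
\[
\begin{array}{lll}
 \text{label}&\text{probability}&\text{outcomes}\\ \hline
 (j,\text{high})&\varepsilon_j-(1-q_j)\gamma_j&Y_j\sim U(1,2),\ \text{the others }U(-3,-2)\\
 (j,\text{mid})&(1-q_j)\gamma_j+2Tq_j\gamma_j&Y_j\sim U(0,1),\ \text{the others }U(-3,-2)\\
 \text{rest}&\text{the remainder}&\text{every }Y_j\sim U(T-2,T-1).
\end{array}
\]
Coordinates are independent given the label. The rest has probability at least $1/2$. The rule $q$ first fails at stage $j$ with conditional probability $\varepsilon_j$, so the law is well specified.

\paragraph{Errors cannot cancel.}
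Fix $x$ and thresholds $t_1,\ldots,t_k$. Let $c_0,c_1$ be their prefix coverage under the two types. Put $z_j=\Pbb(U(0,1)>t_j)$ and
\[
 A_0=\sum_{j\le k}(1-q_j)\gamma_j(1-z_j),\qquad A_1=\sum_{j\le k}q_j\gamma_jz_j.
\]
Suppose first that all $t_j\ge-1$. A case with a stage-$j$ label can then fail only at stage $j$, and the rest of type $0$ never fails. The table gives $c_0-a_k\ge A_0$ and $c_0-c_1\ge2A_1$. Since $\max\{A_0,2A_1\}\ge\frac23(A_0+A_1)$,
\begin{equation}
 \frac{|c_0-a_k|+|c_1-a_k|}2\ge\frac{A_0+A_1}3
 =\frac13\sum_{j\le k}\gamma_j|(1-z_j)-q_j|.
 \label{eq:nocancel}
\end{equation}
If some $t_j<-1$, the rest of type $1$ always fails, so $a_k-c_1\ge1/6$. As $A_0+A_1\le1/12$, \eqref{eq:nocancel} holds in this case as well.

\paragraph{Hide the types.}
Draw $q$ uniformly from $\F$. Let $T$ take independent fair values on $J$ equal intervals. With probability at least $1-(N+1)^2/J$, the data and the test context lie in distinct intervals. The loss is at most one. Letting $J\to\infty$, it therefore suffices to bound the Bayes risk when all $N+1$ cases have independent fair types. In that experiment the test type is independent of $\hat f$, $q$ and the test context, so \eqref{eq:nocancel} applies.

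\paragraph{Test each bit.}
Given $x$, a data case is now a mixture of fixed laws. The weights are $\varepsilon_j-(1-q_j)\gamma_j$ for $(j,\text{high})$, $\gamma_j$ for $(j,\text{mid})$, $a_K/2$ for the rest of type $0$, and $a_K/2-\sum_jq_j\gamma_j\ge1/4$ for the rest of type $1$. Changing one bit of $q_j$ from $1$ to $0$ moves mass $\gamma_j$ from the first component to the last, on an interval of length $1/d_j$. The $\chi^2$ divergence per case is at most
\[
 \frac{\gamma_j^2}{d_j}\Bigl(\frac1{\varepsilon_j}+4\Bigr)
 \le\frac{7\gamma_j^2}{3\varepsilon_jd_j}\le\frac7{48N}.
\]
By Pinsker's inequality, the two data laws are within $1/2$ in total variation. Every $[0,1]$-valued estimate of $q_j(x)$, including $1-z_j$, thus has Bayes absolute error at least $1/4$. By \eqref{eq:nocancel}, the Bayes risk is at least $\sum_{j\le k}\gamma_j/12=R_k/48$. \qed

\subsection{Proof of Theorem~\ref{thm:vc}}
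\label{app:vc}

We use two standard facts about a class $\mathcal A$ of sets. If its VC dimension is at most $v\ge1$, then for a fixed square-integrable $\xi$,
\begin{equation}
 \E\sup_{A\in\mathcal A}|(P_N-P)(\xi\one_A)|\le C\sqrt{vP\xi^2/N}
 \label{eq:maximal}
\end{equation}
\citep[Theorems 2.6.4 and 2.14.1]{vw}. If it has at most $Q$ traces on any $2N$ points, then for $u>0$,
\begin{equation}
 \Pbb\Bigl(\sup_{A\in\mathcal A}\{P(A)-2P_N(A)\}>u\Bigr)\le4Qe^{-Nu/4},
 \label{eq:relative}
\end{equation}
by the Vapnik--Chervonenkis relative deviation inequality \citep[Theorem 5.1]{bbl}.

\paragraph{Sign matching.}
Fix $g\in\F$. Each summand of $\Delta$ is nonnegative, because the supremum includes the comparison of a function with itself. Averaging Lemma~\ref{lem:compare} over the sample therefore gives, for all $k$,
\[
 P_N(E_k(\check f)\triangle E_k(g))\le\Delta(\check f)+\Delta(g)\le2\Delta(g)+1/N.
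\]
Let $b_j$ be the $j$-th term of $b(g)$ and let $\xi_j=\varepsilon_j-\one\{\tau_g=j\}$. Then $P\xi_j^2\le2\varepsilon_j+b_j$, and $P[\sgn(g_j-h)\xi_j]\le b_j$ for every $h\in\F_j$. The classes $\{h>g_j\}$ and $\{h<g_j\}$, indexed by $h$, have VC dimension at most $d_j$. By \eqref{eq:maximal} and $\sqrt{b_jd_j/N}\le b_j+d_j/N$,
\[
 \E\Delta(g)\le C\Bigl[b(g)+\sum_j\sqrt{\varepsilon_jd_j/N}+d_+/N\Bigr].
\]
By Sauer's lemma, the sets $E_k(f)\triangle E_k(g)$ with $f\in\F$ and $k\le K$ have at most $K(2N+1)^{d_+}$ traces on $2N$ points. Integrate \eqref{eq:relative} and apply \eqref{eq:triangle}. It follows that $e:=\max_k\Err_k(\check f)$ satisfies the bound of the theorem in expectation.

\paragraph{Validity of the correction.}
Condition on $\check f$ and give the test case index $0$. Scores are almost surely distinct. By induction $|I_k|\ge\nu_k-1$, so each $o_k$ is defined. Let $\mathcal U_0=\{0,\ldots,N\}$. Let $\mathcal U_k$ contain those members of $\mathcal U_{k-1}$ whose stage-$k$ score is nonpositive or is among the $\nu_k$ smallest in $\mathcal U_{k-1}$. This construction is permutation equivariant, and $|\mathcal U_k|\ge\nu_k$.

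We claim that the test case lies in $E_k(\tilde f)$ exactly when $0\in\mathcal U_k$, and that then $\mathcal U_k=I_k\cup\{0\}$. Assume this at stage $k-1$, with the test case surviving. Its score is among the $\nu_k$ smallest exactly when $V_{0k}<o_k$, which gives the first assertion. If $V_{0k}<o_k$, the other members of the $\nu_k$ smallest are the calibration cases below $o_k$. If $o_k<V_{0k}\le0$, both constructions keep precisely the nonpositive scores. This proves the claim. Exchangeability now yields $\Pbb(E_k(\tilde f))\ge\nu_k/(N+1)\ge a_k$.

\paragraph{Size of the correction.}
Let $\mathcal Q_k\subseteq\mathcal U_k$ index the cases in $E_k(\check f)$, and put $y_k=|\mathcal U_k\setminus\mathcal Q_k|$. If all stage-$k$ scores in $\mathcal U_k$ are nonpositive, then $y_k\le y_{k-1}$. Otherwise $|\mathcal U_k|=\nu_k$, and $y_k=\nu_k-|\mathcal Q_k|$. Hence $y_k\le\max_{j\le k}(\nu_j-|\mathcal Q_j|)^+$. By exchangeability, still conditional on $\check f$,
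\[
 \E P\bigl(E_k(\tilde f)\setminus E_k(\check f)\bigr)=\frac{\E y_k}{N+1}
 \le\frac1{N+1}+e+\E\max_j\Bigl|P(E_j(\check f))-\frac{|\mathcal Q_j|}{N+1}\Bigr|.
\]
Apply \eqref{eq:maximal} to the nested sets $\{\tau_{\check f}\le j\}$ with $\xi=\one\{\tau_{\check f}\le K\}$. The last term is at most
\[
 C\sqrt{(1-a_K+e)/N}\le C\Bigl(\sum_j\sqrt{\varepsilon_j/N}+e+1/N\Bigr).
\]
Since $E_k(\check f)\subseteq E_k(\tilde f)$, we have $\Err_k(\tilde f)\le e+P(E_k(\tilde f)\setminus E_k(\check f))$. Averaging over $\check f$ finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:amp}}
\label{app:amp}

\paragraph{The law.}
Write $\varepsilon=1/(3K)$ and $z_k=(-1)^k$, and let $X$ be uniform on $\{\pm1,\pm3\}$. Given $X=x$, draw at most one label.
\begin{itemize}
\item The label $(k,\text{soft})$ has probability $\varepsilon$ if $x\in\{z_k,3z_k\}$, and zero otherwise. It sets $Y_k\sim U(-1,1)$. If $x=z_k$ and $k<K$, it also sets $Y_{k+1}\sim U(6,7)$.
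\item The label $(k,\text{hard})$ sets $Y_k\sim U(6,7)$. Its probability, either $\varepsilon/2$ or $\varepsilon$, is chosen so that the zero rule first fails at stage $k$ with conditional probability $\varepsilon$.
\end{itemize}
All other coordinates are $U(-7,-6)$. The label probabilities sum to at most $1/2$, and $b(0)=0$.

For affine thresholds, put $u_k=f_k(z_k)$, $v_k=f_k(3z_k)$ and $u_0=0$. As long as these values lie in $(-1,1)$ through stage $k$, the thresholds lie in $(-5,5)$, and
\begin{equation}
 P(\tau_f=k\mid x)-\varepsilon
 =\frac\varepsilon2\bigl[u_{k-1}\one\{x=-z_k\}-u_k\one\{x=z_k\}-v_k\one\{x=3z_k\}\bigr].
 \label{eq:flow}
\end{equation}

\paragraph{Solve the regressions.}
Let $f_1\equiv\theta$. If $|\theta|\ge1$, then $\Err_1(f)\ge\varepsilon/4$ and we are done. The case $\theta=0$ is trivial. Otherwise $\Err_1(f)=\varepsilon|\theta|/4>0$.

For affine $\varphi$, define $\mu_k(\varphi)=\sum_x\varphi(x)\{P(E_k(f)\mid x)-a_k\}$. The first-order condition at stage $k$ is $\mu_k=\beta_k\mu_{k-1}$, and $\mu_1(\varphi)=\varepsilon\theta\varphi(-2)$. Given the earlier conditions, it is equivalent to $\mu_{k-1}-\mu_k=(\varepsilon/a_1)\mu_1$. By \eqref{eq:flow}, this reads
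\[
 u_{k-1}\varphi(-z_k)-u_k\varphi(z_k)-v_k\varphi(3z_k)=c\theta\varphi(-2),
 \qquad c=2\varepsilon/a_1\le2/11.
\]
Taking $\varphi(x)=(3-z_kx)/2$ and $\varphi(x)=(z_kx-1)/2$ gives
\[
 u_k=2u_{k-1}-c\theta\,\frac{3+2z_k}2,\qquad v_k=-u_{k-1}+c\theta\,\frac{1+2z_k}2.
\]
By induction, $2^{k-2}+\frac12\le u_k/\theta\le2^{k-1}$ and $|v_k|\le2^{k-1}|\theta|$. While $2^{k-1}|\theta|<1$, this solution lies in the range where \eqref{eq:flow} holds. The pinball objective is convex, and strictly convex near the solution, so the solution is its unique minimizer.

\paragraph{Read off the error.}
For such $k$, evaluating \eqref{eq:flow} at $x=z_k$ gives $\Err_{k-1}(f)+\Err_k(f)\ge\varepsilon|u_k|/8$. Thus $\max_j\Err_j(f)\ge2^{k-6}\varepsilon|\theta|$. Take the largest such $k\le K$. Either $k=K$, which gives $2^{K-4}\Err_1(f)$, or $2^k|\theta|\ge1$, which gives $\varepsilon/64$.

Finally, the marginal coverage of an order statistic of $N$ observations has density at most $N$. It differs from $a_1$ by at least $1/(4N)$ with probability at least $1/2$. On that event, $2^{K-4}\Err_1(f)\ge1/64$ whenever $N\le2^K$. \qed

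\section{Inventory Proofs}

\subsection{Proofs of Lemma~\ref{lem:identity} and Proposition~\ref{prop:relative}}
\label{app:identity}

Condition on $X=x$ throughout.

\paragraph{The identity.}
The variable $M_i(s)-C_i$ depends only on $D_{i+1},\ldots,D_n$, so it is independent of $\{\tau^*=i\}$. Hence
\[
 \E[M_i(s)\one\{\tau^*=i\}]=h_i\E M_i(s)+\E[(C_i-\E C_i)\one\{\tau^*=i\}].
\]
By the same independence, $C_i-\E C_i$ may be replaced by $C_n-\E C_n$ in the last term. Sum over $i$ and use \eqref{eq:cost} to obtain
\begin{equation}
 G^x(s)=\E[M_0(s)-M_{\tau^*}(s)]+V,\qquad
 V=p\,\E C_n-\E[C_n\one\{\tau^*=\infty\}].
 \label{eq:value}
\end{equation}
The difference $M_0-M_{\tau^*}$ is nonnegative. At $s=s^*$ it vanishes by \eqref{eq:target}: the terms $C_j-s_j^*$ before $\tau^*$ are nonpositive, and the term at a finite $\tau^*$ is nonnegative. Thus $G^x(s^*)=V$. Strict positivity of the costs was not used. \qed

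\paragraph{Relative cost.}
Put $\delta_k=P(E_k(s)\mid x)-a_k$ and
\[
 \rho=\max\Bigl\{\frac{|\delta_n|}p,\ \max_i\frac{|\delta_{i-1}-\delta_n|}{H_i}\Bigr\}.
\]
We show that $1-G^x(s^*)/G^x(s)\le2\rho$. If $s_n=\infty$, stage $n$ never fails, so $\rho\ge1$ and there is nothing to prove.

Otherwise let $G'$ be the cost with $h_i'=P(\tau_s=i\mid x)$ and $p'=P(\tau_s=\infty\mid x)$. The pair $(s,\tau_s)$ satisfies \eqref{eq:target} for these costs, so $s$ minimizes $G'$. Moreover, $p'=p+\delta_n$ and $H_i'=H_i+\delta_{i-1}-\delta_n$. Since the terms in the last expression of \eqref{eq:cost} are nonnegative,
\[
 (1-\rho)G^x(s)\le G'(s)\le G'(s^*)\le(1+\rho)G^x(s^*).
\]
Hence $G^x(s)-G^x(s^*)\le2\rho G^x(s)$. Bound the maximum defining $\rho$ by a sum and average over $X$. \qed

\subsection{Proofs of Lemma~\ref{lem:thin} and Theorem~\ref{thm:cost}(i)--(ii)}
\label{app:costupper}

\paragraph{Thinning.}
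The bound on $\E|S|$ follows from $\sum_jh_j\le1$. Because $C_j$ is nondecreasing in $j$,
\begin{equation}
 M_i(s^S)=\max_{j\in S,\ j\ge i}(C_j-s_j).
 \label{eq:thinmax}
\end{equation}
Write $g=(s^*)^S$. On $\{\tau^*=\infty\}$ we have $M_0(g)=0$. On $\{\tau^*=i\}$, the terms $C_j-s_j^*$ with $j<i$ are nonpositive, so $M_0(g)=\max\{0,M_i(g)\}$. On that event we also have $-M_i(g)\le g_i-C_i\le g_i-s_i^*$. Since $s_i^*\ge0$ and $g_i\le s_n^*$, Lemma~\ref{lem:identity} gives
\begin{equation}
 \Reg^x(g)\le\sum_ih_i(g_i-s_i^*)^+
 =\int_0^{s_n^*}\sum_{i\in J_y}h_i\one\{g_i>y\}\,dy,
 \qquad J_y=\{i:s_i^*\le y\}.
 \label{eq:layers}
\end{equation}
Fix $y<s_n^*$, so that $n\notin J_y$. The event $g_i>y$ says that $S$ contains no element of $J_y$ from $i$ onward. With $\pi_j=\min\{1,mh_j\}$ we have $h_i(1-\pi_i)\le\pi_i/m$. The expected integrand is therefore at most
\[
 \frac1m\sum_{i\in J_y}\pi_i\prod_{j\in J_y,\ j>i}(1-\pi_j)
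 =\frac{\Pbb(S\cap J_y\ne\emptyset)}m\le\frac1m.
\]
This proves Lemma~\ref{lem:thin}. \qed

\paragraph{Part (i).}
Let $g^\circ=(s^*)^S\in\Pi$, and let $e_S=\E_X[\Reg^X(g^\circ)/s_n^*(X)]$. By \eqref{eq:layers}, the numerator vanishes wherever the denominator does. Lemma~\ref{lem:thin} gives $\E e_S\le1/m$ for random $S$. If $S$ contains every echelon, then $e_S=0$ by \eqref{eq:thinmax}.

Every $f\in\Pi$ satisfies $0\le f_i\le f_n$. Hence $-f_n\le M_i(f)-M_i(g)\le g_n$ for $f,g\in\Pi$ and $0\le i\le n$, which implies $|\psi|\le1$. Also
\[
 P\psi(f,g)=\E_X\Bigl[\frac{\Reg^X(f)-\Reg^X(g)}{f_n(X)+g_n(X)}\Bigr].
\]
As excess costs are nonnegative and $g_n^\circ=s_n^*$, we get $P\psi(g^\circ,g)\le e_S$ for every $g\in\Pi$. Put $\Gamma=\max_{f\in\Pi}|(P_N-P)\psi(f,g^\circ)|$. Antisymmetry of $\psi$ and the definition of $\hat s$ give
\[
 P\psi(\hat s,g^\circ)\le\Gamma+\max_gP_N\psi(\hat s,g)
 \le\Gamma+\max_gP_N\psi(g^\circ,g)\le2\Gamma+e_S.
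\]
Consequently $\E_X[\Reg^X(\hat s)/(\hat s_n+s_n^*)]\le2\Gamma+2e_S$.

Since $|\Pi|\le2^{d|S|}$, Hoeffding's lemma and Jensen's inequality yield
\[
 \E\Gamma\le\sqrt{2\log2\,(d\,\E|S|+1)/N}.
\]
If $n\le m$, the total is at most $4\sqrt{nd/N}=4\Phi$. Otherwise $d\,\E|S|+1\le3md$, and the total is at most $4.1\sqrt{md/N}+2/m\le7\Phi$.

\paragraph{Part (ii).}
Fix $S$. The functions $\ell(f^S)-\ell(0)$ are bounded by one and are $2$-Lipschitz in the Euclidean norm of $(f_j)_{j\in S}$. For $0<u\le1$ and any probability measure, each $\F_j$ has an $L^2$ cover of radius $u$ and size $(C/u)^{Cd}$ \citep[Theorem 2.6.7]{vw}. Products of covers of radius $u/(2\sqrt{|S|})$ give a $u$-cover of the loss class of size $(C|S|/u)^{Cd|S|}$. The entropy integral bound \citep[Theorem 2.14.1]{vw} then makes the expected uniform deviation at most $C\sqrt{d|S|\log(2|S|)/N}$.

The empirical minimizer has excess cost at most twice the uniform deviation, plus $1/N+\E_X\Reg^X(g^\circ)$. The last term is zero if $n\le m$ and otherwise has expectation at most $1/m$. By the Cauchy--Schwarz and Jensen inequalities, $\E\sqrt{|S|\log(2|S|)}\le\sqrt{\E|S|\log(2\E|S|)}$. Now use $\E|S|\le2\min\{n,m\}$ and $m\le N$. \qed

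\subsection{Proof of Theorem~\ref{thm:cost}(iii)--(iv)}
\label{app:costlower}

We build a binary stocking decision that changes the sequential quantiles at only a short run of echelons. Different contexts then use disjoint runs.

\paragraph{One context.}
Fix an integer $e\in[n/2,n-1]$ and put $u=e/(2n)$. Let $0<\gamma\le\min\{1/16,\,1/2-u\}$ and $\theta\in[u-\gamma,u+\gamma]$. Let $2D_1\sim\mathrm{Bernoulli}(\theta)$ and $2D_{e+1}\sim\mathrm{Bernoulli}(1/2)$ be independent, and let all other windows be zero.

At each stage, stop the mass $1/(2n)$ of survivors with the largest cumulative demand. After stage $e$, the survivors have mass $(\theta-u)^+$ at $1/2$ and mass $1-\max\{\theta,u\}$ at zero. Once $D_{e+1}$ is added, they have mass $(\theta-u)^+/2$ at one, mass $(1-\max\{\theta,u\})/2\le p$ at zero, and the remainder at $1/2$. Thus a sequential quantile vector is
\begin{equation}
 s_k^*=\begin{cases}
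 \frac12\one\{k/(2n)\le\theta\},&k\le e,\\[2pt]
 \frac12+\frac12\one\{k/(2n)-u\le(\theta-u)^+/2\},&k>e.
 \end{cases}
 \label{eq:levels}
\end{equation}
The vectors for $\theta=u\pm\gamma$ differ only where $|k/(2n)-u|<\gamma$.

Since $\gamma/2<1/2-u$, all mass at one is stopped by stage $n$. The final survivors therefore have mass $\max\{\theta,u\}/2$ at $1/2$ and the rest at zero. By \eqref{eq:value}, the optimal cost is
\[
 V(\theta)=\frac18+\frac{\theta-\max\{\theta,u\}}4.
\]
For a fixed $s$, the cost $G_\theta(s)$ is affine in $\theta$. Its excess costs at $\theta=u\pm\gamma$ thus satisfy
\begin{equation}
 \Reg_+(s)+\Reg_-(s)=2G_u(s)-V(u+\gamma)-V(u-\gamma)\ge\gamma/4,
 \label{eq:kink}
\end{equation}
where we used $G_u(s)\ge V(u)$.

\paragraph{Part (iii).}
Set
\[
 B=\bigl\lfloor\min\{n/2,(N/d)^{1/3}\}\bigr\rfloor,\qquad
 w=\lfloor n/(2B)\rfloor,\qquad
 \gamma=\tfrac1{16}\sqrt{Bd/N}\le\tfrac1{16B}.
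\]
For $l=1,\ldots,B$, let $e_l=n-lw$ and $u_l=e_l/(2n)\ge1/4$. The points $1/2,u_1,\ldots,u_B$ are spaced by $w/(2n)\ge1/(8B)\ge2\gamma$.

Let $X$ be uniform on $\{1,\ldots,B\}\times\{1,\ldots,d\}$. For signs $\omega\in\{\pm1\}^{B\times d}$, use at context $(l,i)$ the construction above with $e=e_l$ and $\theta=u_l+\omega_{li}\gamma$. Let $\F_k$ collect the functions \eqref{eq:levels} as $\omega$ varies. The intervals $(u_l-\gamma,u_l+\gamma)$ are disjoint, so the $k$-th function depends on at most one row of $\omega$. Hence $|\F_k|\le2^d$, and all these laws are admissible.

All values of $\theta$ lie in $[3/16,1/2]$. Flipping one sign therefore changes the data law by Kullback--Leibler divergence at most
\[
 \frac N{Bd}\cdot\frac{4\gamma^2}{(3/16)(13/16)}\le\frac{27}{256},
\]
and hence by total variation at most $1/2$. Draw $\omega$ uniformly. By \eqref{eq:kink}, the Bayes excess cost at each context is at least $\frac12\cdot\frac\gamma4\cdot\frac12=\gamma/16$. Finally, $B\ge\frac14\min\{n,(N/d)^{1/3}\}$ gives $\gamma/16\ge\Phi/512$.

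\paragraph{Part (iv).}
Now take $B=\lfloor n/2\rfloor$, define $w$ and $e_l$ as before, and keep only the $B'\ge n/8$ rows with $l\ge B/2$. For these rows, $1/2-u_l\ge l/(8B)\ge1/16$. We may therefore use $\gamma=\frac1{16}\min\{1,\sqrt{B'd/N}\}$.

At context $(l,i)$, consider the policy with every level equal to $1/2$, except that level $e_l$ is zero when $\omega_{li}=-1$. It has the same tail minima $\min_{j\ge k}s_j$ as \eqref{eq:levels}. By \eqref{eq:thinmax} with all echelons kept, it has the same cost, so it is optimal. Each of its coordinates depends on at most one row of $\omega$, so these policies lie in classes of size at most $2^d$. The same testing argument gives expected excess cost at least
\[
 \gamma/16\ge\min\{1,\sqrt{nd/N}\}/768.\qquad\qed
\]

\end{document}
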